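\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathcal P}
\newcommand{\KK}{\mathcal K}
\newcommand{\TT}{\mathcal T}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\renewcommand{\phi}{\varphi}

\title{Optimal control problems with $L^0(\Omega)$ constraints:\\ discrete Lyapunov theorem and complexity of global solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

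\paragraph{Abstract.}
We consider linear-quadratic elliptic control problems in two and three dimensions with a bound on the measure of the support of the control. We assume $H^2$-regularity and a positive control cost, and we use piecewise constant controls on a mesh of size $h$. On meshes with cells of equal volume, the bound becomes a cardinality constraint. We prove that the optimal value then exceeds that of the convex relaxation by at most $Ch^4$, and that this order is attained. For rational data, a feasible control with this accuracy can be computed in polynomial time. For the Poisson equation on the unit square, the accuracy $h^{4+\delta}$ is NP-hard for every $\delta>0$. On general meshes, the upper bound holds if the support may exceed its bound by the volume of one cell. The main tool is a version of Lyapunov's convexity theorem for finitely many atoms in a cube in $\R^d$. Its error in the dual of $H^d$ is of the order of a single atom, regardless of the number and position of the atoms.

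\section{Introduction}

This article is concerned with the global solution of the optimal control problem
\begin{equation}\label{eq_P}
 \min_{u\in L^2(\Omega)} J(u):=\frac12\|Su-y_d\|^2+\frac\alpha2\|u\|^2
 \quad\text{subject to}\quad \|u\|_0\le\tau .
\end{equation}
The operator $S$ solves a linear elliptic equation on $\Omega\subset\R^d$, $d\in\{2,3\}$. The parameter $\alpha$ is positive, and $\|u\|_0$ is the measure of $\{u\ne0\}$. Thus one has to find both the control and the region on which it acts.

The maximum principle for such problems was established by Wachsmuth \cite{W22}. His proof mixes two feasible controls on a set supplied by Lyapunov's convexity theorem. He also analyzes a proximal gradient method, whose limit points are shown to satisfy only a part of the optimality system, and he calls for further work on algorithms.

In computations, the control is usually piecewise constant on a mesh of size $h$. Then the measure is atomic and Lyapunov's theorem fails. What remains is a best subset selection problem with about $h^{-d}$ binary variables. We ask how much of the convexity survives on a mesh, and how accurately the global minimum can be computed.

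We briefly review the literature. Problems with an $L^0$ term in the cost were studied in \cite{IK14,W19}, and they need not have solutions \cite{W19}. For these problems, the method of \cite{Wtop} generates a minimizing sequence by working with arbitrary measurable sets. A DC method for $L^0$ constraints in compactly embedded control spaces is given in \cite{DW24}.

Best subset selection is NP-hard for general matrices \cite{Nat95}. The convex relaxation used below is known from \cite{AFS12,PWE15}. Its gap was estimated by randomized rounding in \cite{PWE15} and by the Shapley--Folkman theorem in \cite{AAE22}. In our setting, independent randomized rounding gives the order $h^d$. In mixed-integer control, the standard tool is sum-up rounding \cite{SBD12}, which was extended to several dimensions in \cite{KMU21,MK20}. The estimates for it that we know of rest on local conservation of mass and are at most of first order in $h$. One-bit quantization of higher order \cite{DD03} works on regular grids and needs inputs that stay away from the two admissible values. Neither property is available for the fractional cells of a relaxed optimal control. Moment matching is also used to approximate planar logarithmic potentials \cite{LM01}, but there the atoms may be placed freely.

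Our results show that the answer to both questions is governed by the order $h^4$. Let $V_h$ and $R_h$ be the optimal values of the discrete problem and of its convex relaxation. Assume $H^2$-regularity and a second-order discretization of $S$. Suppose that all cells have the same volume and that $\tau$ is a multiple of it. Then
\[
 0\le V_h-R_h\le C h^4\|y_d\|^2,
\]
see Theorem~\ref{thm_gap}. No assumption on the level sets of the adjoint state or on the solvability of \eqref{eq_P} is made. The exponent is sharp for $d=2$ and $d=3$ (Theorem~\ref{thm_sharp}). For rational data, a feasible control with this accuracy can be found in polynomial time (Theorem~\ref{thm_alg}). For the Poisson equation on the unit square, no polynomial-time method achieves a larger exponent unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm_hard}).

On general meshes, the upper bound holds if the support may exceed $\tau$ by the volume of one cell. We also show that $V_h$ converges to the infimum of \eqref{eq_P} with order $h^2$ (Theorem~\ref{thm_error}). All upper bounds rest on Theorem~\ref{thm_lyap}, a rounding theorem for arbitrary finite point sets in any dimension.

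\paragraph{Notation}
We write $|A|$ for the measure and $\chi_A$ for the characteristic function of a set $A$. We set $|u|_0:=\chi_{\{u\ne0\}}$ and $t^+:=\max(t,0)$. Norms without subscript are those of $L^2(\Omega)$ or of the observation space. For a measure $\mu$, the symbol $\|\mu\|$ is its total variation. Cubes are half-open and parallel to the axes. The side length of a cube $Q$ is $\ell(Q)$, and $tQ$ is the closed concentric cube of side $t\ell(Q)$. The positive constants $c,C$ may change from line to line.

\section{Rounding on an interval}\label{sec2}

We begin with the one-dimensional case, which indicates what to aim for. This section is motivation only.

Let $x_1<\dots<x_n$ be points of $(0,1)$ with weights $0<w_i\le\bar w$, and let $\theta_i\in[0,1]$. Sum-up rounding chooses $\chi_i\in\{0,1\}$ successively such that all partial sums of $w_i(\chi_i-\theta_i)$ lie in $[-\bar w/2,\bar w/2]$. Summation by parts yields
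\begin{equation}\label{eq_1d}
 \Big|\sum_i w_i(\chi_i-\theta_i)\phi(x_i)\Big|\le C\bar w\|\phi\|_{H^1(0,1)} .
\end{equation}
So the total error is comparable to the error of rounding one atom.

In $d$ dimensions, such an estimate needs at least $d$ derivatives of $\phi$. To see this, take $n$ points of a regular grid in the unit cube with $w_i=1$ and $\theta_i=1/2$. Let $\phi$ be a sum of disjoint bumps with $\phi(x_i)=2\chi_i-1$. Then the left-hand side of \eqref{eq_1d} equals $n/2$, while $\|\phi\|_{H^k}\le Cn^{k/d}$.

The natural approach is to round on ever larger dyadic cubes while preserving polynomial moments. With exactly $d$ derivatives, all levels contribute equally to the resulting bound, which therefore grows with their number. This borderline case is the one needed for second-order equations in the plane. We will instead pass rounding errors between neighboring cubes of an adaptive partition. The partition is chosen such that a fixed fraction of the volume can be discarded on each level of the recursion.

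\section{A Lyapunov theorem for point masses}\label{sec3}

In this section $d\ge1$ is arbitrary. Let $\PP$ be the space of polynomials of degree less than $d$, and set $n_d:=\dim\PP$. Given a finite set $X\subset\R^d$, weights $w:X\to(0,\infty)$, and $s:X\to[-1,1]$, we define
\[
 \mu_s:=\sum_{x\in X}s(x)w(x)\delta_x .
\]
A point $x$ is called \emph{fractional} if $|s(x)|<1$. We will use two elementary operations. The first is the classical reduction step of Carath\'eodory type, as used in \cite{BF81}.

\begin{lemma}\label{lem_moves}
\quad
\begin{enumerate}
\item[(a)] Every $s:X\to[-1,1]$ can be changed at its fractional points, within $[-1,1]$, such that $\mu_s|_\PP$ stays the same and the evaluations at the remaining fractional points are linearly independent on $\PP$. In particular, at most $n_d$ fractional points remain.
\item[(b)] There are $c_0>0$ and $k_0$, depending only on $d$, with the following property. Divide a cube $K$ into $k^d$ equal cubes, $k\ge k_0$. Let $X$ consist of one point from each of them, and let $w\ge1/2$. Then for every signed measure $\mu$ on $5K$ with $\|\mu\|\le c_0k^d$ there is $s:X\to[-1,1]$ such that $\mu+\mu_s$ vanishes on $\PP$.
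\end{enumerate}
\end{lemma}
\begin{proof}
(a) As long as the evaluations are dependent, there is a non-zero direction supported on the fractional points that does not change $\mu_s|_\PP$. We move along it until one more value reaches $\pm1$.

(b) We may assume that $K$ is the unit cube. All norms on $\PP$ are equivalent. Hence for large $k$ and all $p\in\PP$,
\[
 k^{-d}\sum_{x\in X}|p(x)|\ge\|p\|_{L^1(K)}-Ck^{-1}\|\nabla p\|_{L^\infty(K)}\ge2c_0\max_{5K}|p| .
\]
The compact convex set $\{\mu_s|_\PP:\ |s|\le1\}$ has the support function $p\mapsto\sum_x w(x)|p(x)|$, which is at least $|\mu(p)|$. So this set contains $-\mu|_\PP$.
\end{proof}

Let now $X$ be a finite subset of a cube $Q$, and let $k$ be a power of two. A dyadic subcube $K$ of $Q$ is called \emph{full} if all its dyadic subcubes of side $\ell(K)/k$ meet $X$. It is called \emph{porous} if one of its dyadic subcubes of side $\ell(K)/(2k)$ does not meet $X$. A cube can have both properties. Two disjoint cubes are \emph{neighbors} if a face of one is contained in a face of the other.

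\begin{lemma}\label{lem_partition}
There is a finite partition $\KK$ of $Q$ into dyadic subcubes such that:
\begin{enumerate}
\item the side lengths of neighbors differ at most by the factor two,
\item $\KK=\{Q\}$, or all cubes in $\KK$ are full,
\item the porous cubes in $\KK$ have total volume at least $3^{-d}|Q|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $\{Q\}$. As long as some cube is not porous and has no larger neighbor, split it into its $2^d$ children. This preserves the first property, and the children are full. Since full cubes meet $X$, the process stops.

In the final partition, every cube is porous or has a neighbor of twice its side length. Starting from any $K\in\KK$ and passing to such neighbors, we arrive at a porous cube $K'$. The side lengths of the preceding cubes in this chain add up to less than $\ell(K')$. Hence $K\subset3K'$, and the third property follows.
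\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem_sign}
There is $C_*=C_*(d)$ with the following property. For every cube $Q$, every finite $X\subset Q$, and all weights $w:X\to[1/2,1]$, there is $s:X\to[-1,1]$ with at most $n_d$ fractional points such that
\begin{equation}\label{eq_sign}
 |\mu_s(\phi)|\le C_*|Q|^{1/2}\|D^d\phi\|_{L^2(Q)}\qquad\forall\phi\in H^d(Q).
\end{equation}
\end{lemma}
\begin{proof}
Fix a power of two $k\ge k_0$ that is so large that
\[
 M:=2n_d\,2^d\big(\log_2(2k)+d\big)\le c_0k^d .
\]
If $X$ has at most $n_d$ points, we take $s=0$. Otherwise we use the claim for subsets of $X$ in cubes of side at most $\ell(Q)/2$. This recursion ends, as sufficiently small cubes contain at most one point of $X$.

\emph{Step 1: Recursion.}
Let $\KK$ be given by Lemma~\ref{lem_partition}. If $\KK\ne\{Q\}$, we select in each $K\in\KK$ a \emph{reserve} $X_K\subset X$, consisting of one point from each dyadic subcube of side $\ell(K)/k$. If $\KK=\{Q\}$, there is no reserve.

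From each porous $K\in\KK$ we remove one dyadic subcube of side $\ell(K)/(2k)$ that does not meet $X$. The rest of $K$ is a disjoint union of $(2^d-1)\log_2(2k)$ dyadic cubes. We denote all these cubes, together with the non-porous members of $\KK$, by $Q_i$. They are disjoint, cover $X$, and satisfy
\[
 \ell(Q_i)\le\ell(Q)/2,\qquad \sum_i|Q_i|\le(1-\eta)|Q|,\qquad \eta:=(6k)^{-d}.
\]
In each $Q_i$ we apply the claim to the points of $X$ that belong to no reserve. On the reserves we put the value zero. By the Cauchy--Schwarz inequality, the resulting function $s_0$ satisfies
\begin{equation}\label{eq_s0}
 |\mu_{s_0}(\phi)|\le C_*\sqrt{1-\eta}\,|Q|^{1/2}\|D^d\phi\|_{L^2(Q)} .
\end{equation}
Each $K\in\KK$ contains at most $n_d2^d\log_2(2k)$ fractional points outside its reserve.

\emph{Step 2: Removal of fractional points.}
If $\KK=\{Q\}$, we obtain $s$ from $s_0$ by Lemma~\ref{lem_moves}(a), and we set $\nu_Q:=\mu_s-\mu_{s_0}$.

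Otherwise we choose a rooted spanning tree of the neighbor graph of $\KK$. This graph is connected, and its degree is at most $d2^d$. We visit each cube after all its descendants in the tree. After the visit of $K$, its subtree will contain at most $n_d$ fractional points, all of them in $X_K$. The visit consists of three operations.

First, we assign the value $1$ to the fractional points in $K\setminus X_K$ and to those left in $X_{K'}$ for the immediate descendants $K'$ of $K$. This changes the measure by a measure on $5K$ of total variation at most $M$. Second, we cancel the effect of this change on $\PP$ by Lemma~\ref{lem_moves}(b). Here we use the values on $X_K$, which are still zero. Third, we apply Lemma~\ref{lem_moves}(a) on $X_K$. Let $\nu_K$ be the total change of the measure during the visit.

In both cases we end with a function $s$ that has at most $n_d$ fractional points, and
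\[
 \mu_s=\mu_{s_0}+\sum_{K\in\KK}\nu_K,\qquad \nu_K|_\PP=0,\qquad\|\nu_K\|\le M+k^d .
\]
The measure $\nu_K$ is concentrated on the union $\omega_K$ of $K$ and its neighbors.

\emph{Step 3: Estimate.}
We have
\begin{equation}\label{eq_BH}
 \inf_{p\in\PP}\ \sup_{\omega_K}|\phi-p|\le C|K|^{1/2}\|D^d\phi\|_{L^2(\omega_K)} .
\end{equation}
For a box with sides comparable to $\ell(K)$ in place of $\omega_K$, this is the Bramble--Hilbert lemma combined with the embedding of $H^d$ into the continuous functions \cite[Chapter~4]{BS08}. The union of $K$ and a neighbor contains such a box that covers a fixed fraction of both cubes. Comparing the approximating polynomials on the overlaps gives \eqref{eq_BH}.

Every point lies in at most $1+d2^d$ of the sets $\omega_K$. Therefore
\[
 \sum_{K\in\KK}|\nu_K(\phi)|\le C\sum_{K\in\KK}|K|^{1/2}\|D^d\phi\|_{L^2(\omega_K)}\le C_1|Q|^{1/2}\|D^d\phi\|_{L^2(Q)},
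\]
where $C_1$ depends only on $d$ and not on $C_*$. In view of \eqref{eq_s0}, the claim holds with $C_*:=C_1/(1-\sqrt{1-\eta})$.
\end{proof}

We pass from signs to general roundings by the digit-wise procedure of Lov\'asz, Spencer, and Vesztergombi \cite{LSV86}.

\begin{theorem}\label{thm_lyap}
Let $X$ be a finite subset of a cube $Q\subset\R^d$. Let $w:X\to(0,\infty)$, $\theta:X\to[0,1]$, and $b:X\to\R$ be given, and set $\bar w:=\max w$. Then there is $\chi:X\to\{0,1\}$ with the following properties.
\begin{enumerate}
\item We have $\sum_x b(x)(\chi(x)-\theta(x))\le0$, and $\chi=\theta$ wherever $\theta\in\{0,1\}$.
\item We have $|\sum_x w(x)(\chi(x)-\theta(x))|\le\bar w$. This sum is zero if $w$ is constant and $\sum_x\theta(x)$ is an integer.
\item With a constant $C$ depending only on $d$ and $Q$,
\[
 \Big|\sum_{x\in X}w(x)\big(\chi(x)-\theta(x)\big)\phi(x)\Big|\le C\bar w\,\|\phi\|_{H^d(Q)}\qquad\forall\phi\in H^d(Q).
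\]
\end{enumerate}
If all data are rational and the values of $\theta$ are dyadic rationals, then $\chi$ can be computed in polynomial time for fixed $d$.
\end{theorem}
\begin{proof}
We may assume $\bar w=1$. We first show that every $X'\subset X$ admits $s:X'\to\{-1,1\}$ with
\begin{equation}\label{eq_full}
 |\mu_s(\phi)|\le C\|\phi\|_{H^d(Q)}\quad\forall\phi\in H^d(Q),\qquad|\mu_s(1)|\le1 .
\end{equation}
For $i\ge0$, apply Lemma~\ref{lem_sign} to the points with $2^{-i-1}<w\le2^{-i}$, using the weights $2^iw$. Assign the value $1$ to the fractional points. This class contributes at most $C2^{-i}\|\phi\|_{H^d(Q)}$, so the first bound follows by summation. In particular, $|\mu_s(1)|\le C$. While $|\mu_s(1)|>1$, we reverse one sign that agrees with the sign of $\mu_s(1)$. Each reversal changes $\mu_s(1)$ by at most two, so we reach $[-1,1]$. The total variation of all these changes is at most $C+1$. This proves \eqref{eq_full}.

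Suppose that $\theta$ takes values in $2^{-m}\Z$ with $m\ge1$. Let $X'$ be the set where $2^m\theta$ is odd, and let $s$ satisfy \eqref{eq_full}. Replacing $s$ by $-s$ if necessary, we have $\sum_{X'}bs\le0$. Adding $2^{-m}s$ to $\theta$ on $X'$ gives a function with values in $[0,1]\cap2^{-m+1}\Z$. After $m$ such steps we arrive at $\chi$. The three properties follow from $\sum_{j=1}^m2^{-j}<1$. In the special case of the second property, the sum is an integer of modulus less than one.

A general $\theta$ is first rounded down to $2^{-m}\Z$. If $\sum_x\theta(x)$ is an integer, we restore this sum by rounding suitably many values up instead. One and the same $\chi$ occurs for infinitely many $m$, and it has the required properties.

It remains to discuss the running time. The depth of the recursion in Lemma~\ref{lem_sign} is logarithmic in the ratio of $\ell(Q)$ to the smallest distance in $X$. On each level the cubes are disjoint, so at most $\#X$ of them meet $X$. Each partition has at most $\#X$ members, and the operations of Lemma~\ref{lem_moves} are linear problems of bounded dimension. The numbers involved keep polynomial length. Indeed, after each visit the measure on the visited subtree vanishes on $\PP$, and so does $\mu_s$ in the case $\KK=\{Q\}$. By the linear independence in Lemma~\ref{lem_moves}(a), the fractional values are then determined by the input and the signs through Cramer's rule.
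\end{proof}

For meshes we obtain the following quantitative counterpart of \cite[Lemma~4.2, Corollary~4.3]{W22}. Let $\Omega\subset\R^d$ be a bounded polyhedral Lipschitz domain. Let $\TT_h$ be a partition of $\Omega$ into simplices of maximal diameter $h\le1$. We denote by $U_h$ the space of piecewise constant functions and by $P_h$ the $L^2$-projection onto it. We set $a_h:=\max_{T\in\TT_h}|T|\le h^d$.

\begin{corollary}\label{cor_mesh}
Let $d\in\{2,3\}$, $b\in L^1(\Omega)$, and $\theta\in U_h$ with $0\le\theta\le1$. Then there is a characteristic function $\chi\in U_h$ with $\chi=\theta$ wherever $\theta\in\{0,1\}$,
\[
 \int_\Omega b(\chi-\theta)\dx\le0,\qquad\Big|\int_\Omega(\chi-\theta)\dx\Big|\le a_h,
\]
and
\begin{equation}\label{eq_H2}
 \Big|\int_\Omega(\chi-\theta)\phi\dx\Big|\le Ch^2\|\phi\|_{H^2(\Omega)}\qquad\forall\phi\in H^2(\Omega),
\end{equation}
where $C$ depends only on $\Omega$. If all cells have volume $a_h$ and $\int_\Omega\theta\dx\in a_h\Z$, then $\int_\Omega\chi\dx=\int_\Omega\theta\dx$.
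\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm_lyap} in a fixed cube $Q\supset\Omega$ to the barycenters $x_T$, with weights $|T|$ and costs $\int_Tb\dx$. Only \eqref{eq_H2} needs a proof.

Extend $\phi$ to $H^2(\R^d)$, and let $\phi_h$ be its mollification with an even kernel of width $h$. Then
\[
 h^{-2}\|\phi-\phi_h\|+\|\phi_h\|_{H^2(Q)}+h^{d-2}\|\phi_h\|_{H^d(Q)}\le C\|\phi\|_{H^2(\Omega)} .
\]
The barycenter rule is exact for affine functions. Since $d\le3$, transformation to a reference simplex gives
\[
 \Big|\int_T\phi_h\dx-|T|\phi_h(x_T)\Big|\le Ch^2|T|^{1/2}\|D^2\phi_h\|_{L^2(T)} .
\]
Up to $Ch^2\|\phi\|_{H^2(\Omega)}$, the integral in \eqref{eq_H2} therefore equals $\sum_T|T|(\chi-\theta)(x_T)\phi_h(x_T)$. By Theorem~\ref{thm_lyap}, the modulus of this sum is at most $Ch^d\|\phi_h\|_{H^d(Q)}\le Ch^2\|\phi\|_{H^2(\Omega)}$.
\end{proof}

\section{Discretized elliptic control problems with $L^0$ constraint}\label{sec4}

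We now turn to the discrete problem
\begin{equation}\label{eq_Ph}
 \min_{u\in U_h}J_h(u):=\frac12\|S_hu-y_d\|^2+\frac\alpha2\|u\|^2\quad\text{subject to}\quad\|u\|_0\le\tau .
\end{equation}
Its minimum is denoted by $V_h(\tau)$, and the infimum of \eqref{eq_P} by $V(\tau)$.

\begin{assumption}\label{ass}
\quad
\begin{enumerate}
\item The domain $\Omega\subset\R^d$, $d\in\{2,3\}$, and the mesh $\TT_h$ are as in Corollary~\ref{cor_mesh}.
\item $Y$ is a real Hilbert space, $y_d\in Y$, $\alpha>0$, and $\tau\in[0,|\Omega|]$.
\item The operators $S,S_h\in\mathcal L(L^2(\Omega),Y)$ satisfy, with a constant $c_S$,
\[
 \|S^*y\|_{H^2(\Omega)}\le c_S\|y\|\quad\forall y\in Y,\qquad\|S-S_h\|\le c_Sh^2 .
\]
\end{enumerate}
\end{assumption}

Under this assumption, the constants $C$ depend on $\Omega$, $\alpha$, and $c_S$, but not on the mesh, $\tau$, or $y_d$. We speak of the \emph{cardinality case} if all cells have volume $a_h$ and $\tau\in a_h\Z$. If the volumes are equal, the condition on $\tau$ can be achieved by rounding it down, which does not change \eqref{eq_Ph}.

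Our model is the \emph{Poisson problem}. Here $\Omega$ is convex, $Y=L^2(\Omega)$, and $S=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions. The meshes are conforming and uniformly shape-regular, and $S_h$ is the Galerkin approximation in the space $W_h\subset H_0^1(\Omega)$ of continuous piecewise linear functions. Assumption~\ref{ass} then follows from $H^2$-regularity and the standard $L^2$ error estimate \cite[Chapter~5]{BS08}.

We relax the support of the control to a density. For $\theta\in U_h$ with $0\le\theta\le1$ and $v\in U_h$, set
\[
 F_h(\theta,v):=\frac12\|S_h(\theta v)-y_d\|^2+\frac\alpha2\int_\Omega\theta v^2\dx,\qquad j_h(\theta):=\inf_{v\in U_h}F_h(\theta,v).
\]
The relaxed problem is
\begin{equation}\label{eq_R}
 R_h(\tau):=\min_{\theta\in\Theta_h(\tau)}j_h(\theta),\qquad
 \Theta_h(\tau):=\Big\{\theta\in U_h:\ 0\le\theta\le1,\ \int_\Omega\theta\dx=\tau\Big\}.
\end{equation}
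If $u$ is feasible for \eqref{eq_Ph}, then some $\theta\in\Theta_h(\tau)$ equals one on $\{u\ne0\}$, and $F_h(\theta,u)=J_h(u)$. Hence $R_h(\tau)\le V_h(\tau)$.

The operator $S_h\theta P_hS_h^*$ is self-adjoint and non-negative. So we can define
\[
 r_\theta:=\big(I+\alpha^{-1}S_h\theta P_hS_h^*\big)^{-1}y_d,\qquad q_\theta:=\alpha^{-1}P_hS_h^*r_\theta,\qquad\tilde q_\theta:=\alpha^{-1}S^*r_\theta .
\]
Then $r_\theta=y_d-S_h(\theta q_\theta)$ and $\|r_\theta\|\le\|y_d\|$. The function $-\alpha q_\theta$ is the cell average of the discrete adjoint state of the control $\theta q_\theta$.

\begin{lemma}\label{lem_identity}
Let Assumption~\ref{ass} hold. Let $\theta,\eta\in U_h$ take values in $[0,1]$, and write $q=q_\theta$, $\tilde q=\tilde q_\theta$. Then for all $v\in U_h$,
\begin{equation}\label{eq_id}
\begin{split}
 F_h(\eta,v)=j_h(\theta)&+\frac12\|S_h(\eta v-\theta q)\|^2\\
 &+\frac\alpha2\int_\Omega\eta(v-q)^2\dx-\frac\alpha2\int_\Omega(\eta-\theta)q^2\dx .
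\end{split}
\end{equation}
Consequently,
\begin{equation}\label{eq_convex}
 0\le j_h(\eta)-j_h(\theta)+\frac\alpha2\int_\Omega(\eta-\theta)q^2\dx\le\frac12\|S_h((\eta-\theta)q)\|^2 .
\end{equation}
Moreover, $\|\tilde q\|_{H^2(\Omega)}\le C\|y_d\|$ and $\|q-\tilde q\|\le Ch\|y_d\|$. For $e\in U_h$ with $|e|\le1$ and $\psi\in H^1(\Omega)$, we have
\begin{equation}\label{eq_super}
 \Big|\int_\Omega e(q-\tilde q)\psi\dx\Big|\le Ch^2\|y_d\|\,\|\psi\|_{H^1(\Omega)} .
\end{equation}
\end{lemma}
\begin{proof}
Write $S_h(\eta v)-y_d=S_h(\eta v-\theta q)-r_\theta$, expand the square, and use $P_hS_h^*r_\theta=\alpha q$. This gives \eqref{eq_id} with $F_h(\theta,q)$ in place of $j_h(\theta)$. The choice $\eta=\theta$ shows that these two numbers agree. Minimizing over $v$ and taking $v=q$ give the two inequalities in \eqref{eq_convex}.

By Assumption~\ref{ass}, we have $\|\tilde q\|_{H^2(\Omega)}\le C\|y_d\|$ and $\|q-P_h\tilde q\|\le Ch^2\|y_d\|$. The remaining claims follow from Poincar\'e's inequality on the cells and
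\[
 \int_\Omega e(P_h\tilde q-\tilde q)\psi\dx=\int_\Omega e(P_h\tilde q-\tilde q)(\psi-P_h\psi)\dx.\qedhere
\]
\end{proof}

By \eqref{eq_convex}, the function $j_h$ is convex and differentiable with gradient $-\frac\alpha2q_\theta^2$. So \eqref{eq_R} has a solution $\bar\theta$. Since $q_{\bar\theta}^2\ge0$, every solution satisfies
\begin{equation}\label{eq_vi}
 \int_\Omega\eta\,q_{\bar\theta}^2\dx\le\int_\Omega\bar\theta\,q_{\bar\theta}^2\dx
 \qquad\text{for all }\eta\in U_h\text{ with }0\le\eta\le1,\ \int_\Omega\eta\dx\le\tau .
\end{equation}
We can now estimate the relaxation gap.

\begin{theorem}\label{thm_gap}
Let Assumption~\ref{ass} hold, and let $\theta\in U_h$ with $0\le\theta\le1$. Let $\chi$ be given by Corollary~\ref{cor_mesh} with $b=-q_\theta^2$. Then $u:=\chi q_\theta$ satisfies $\|u\|_0\le\int_\Omega\theta\dx+a_h$ and
\[
 \|S_h(u-\theta q_\theta)\|\le Ch^2\|y_d\|,\qquad J_h(u)\le j_h(\theta)+Ch^4\|y_d\|^2 .
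\]
In the cardinality case, $\theta\in\Theta_h(\tau)$ implies $\|u\|_0\le\tau$, and therefore
\[
 0\le V_h(\tau)-R_h(\tau)\le Ch^4\|y_d\|^2 .
\]
\end{theorem}
\begin{proof}
Let $y\in Y$ with $\|y\|\le1$, and set $\psi:=S^*y$ and $e:=\chi-\theta$. As $H^2(\Omega)$ is an algebra for $d\le3$, we have $\|\tilde q_\theta\psi\|_{H^2(\Omega)}\le C\|y_d\|$. By \eqref{eq_H2} and \eqref{eq_super},
\[
 (S(eq_\theta),y)=\int_\Omega e\,\tilde q_\theta\psi\dx+\int_\Omega e(q_\theta-\tilde q_\theta)\psi\dx\le Ch^2\|y_d\| .
\]
Together with $\|S-S_h\|\le c_Sh^2$, this is the estimate of the states. Now use \eqref{eq_id} with $\eta=\chi$ and $v=q_\theta$. Since $\int_\Omega e\,q_\theta^2\dx\ge0$, we get
\[
 J_h(u)=F_h(\chi,q_\theta)\le j_h(\theta)+\frac12\|S_h(eq_\theta)\|^2 .
\]
The bounds on $\|u\|_0$ follow from Corollary~\ref{cor_mesh}. The last claim is the case $\theta=\bar\theta$.
\end{proof}

\begin{remark}
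The argument also applies to binary controls. With $b=S_h^*(S_h\theta-y_d)$, Corollary~\ref{cor_mesh} yields $\|S_h(\chi-\theta)\|\le Ch^2$ and $\|S_h\chi-y_d\|^2\le\|S_h\theta-y_d\|^2+Ch^4$. No refinement of the mesh is needed.
\end{remark}

For lower bounds, we use that the adjoint state of the Poisson problem can be prescribed. Define $\Delta_h:W_h\to W_h$ by $(-\Delta_hp,v)=(\nabla p,\nabla v)$ for all $v\in W_h$. Given $p\in W_h$ and $\theta$, the choice
\begin{equation}\label{eq_yd}
 y_d:=S_h(\theta P_hp)-\alpha\Delta_hp
\end{equation}
leads to $r_\theta=-\alpha\Delta_hp$ and $q_\theta=P_hp$. Shape-regular meshes with equal volumes are quasi-uniform. On such meshes, inverse and interpolation estimates give
\begin{equation}\label{eq_inverse}
 \|\Delta_hp\|\le Ch^{-2}\|p\|,\qquad\|\Delta_hI_h\varrho\|\le C\|\varrho\|_{H^2(\Omega)}
\end{equation}
for $p\in W_h$ and $\varrho\in H^2(\Omega)\cap H_0^1(\Omega)$, where $I_h$ is nodal interpolation.

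\begin{theorem}\label{thm_sharp}
Consider the Poisson problem for $d\in\{2,3\}$ and fixed $\alpha>0$, on meshes with cells of equal volume. There are $c,C>0$ such that for all small $h$ one can find $\tau\in a_h\Z$ and $y_d$ with
\[
 \tau\ge c,\qquad\|y_d\|\le C,\qquad V_h(\tau)-R_h(\tau)\ge ch^4 .
\]
\end{theorem}
\begin{proof}
Fix $\varrho\in C_c^\infty(\Omega)$ with $0\le\varrho\le1$ and $\varrho=1$ on a ball $B$. Let the integer $\kappa$ bound the number of cells sharing a vertex. Select $2\kappa n$ cells in $B$, with $n$ as large as possible. Put $\theta:=1/(2\kappa)$ on these cells and $\theta:=0$ elsewhere. Then $\theta\in\Theta_h(\tau)$ for $\tau:=na_h\ge c$. Define $y_d$ by \eqref{eq_yd} with $p=I_h\varrho$. It is bounded by \eqref{eq_inverse}. The function $q=q_\theta$ satisfies $0\le q\le1$ and equals one on the selected cells.

Let $u$ be feasible, and set $\chi:=|u|_0$. We have
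\[
 -\int_\Omega(\chi-\theta)q^2\dx=\tau-\int_\Omega\chi q^2\dx\ge\int_\Omega\chi(1-q^2)\dx\ge\int_\Omega\chi(1-q)^2\dx .
\]
Hence \eqref{eq_id} implies
\[
 J_h(u)-j_h(\theta)\ge\frac12\|S_h(u-\theta)\|^2+\frac\alpha4\|u-\chi\|^2\ge c\|z\|^2,\qquad z:=S_h(\chi-\theta).
\]
Let $\phi_i$ be the hat function of a vertex of a selected cell. There are at least $n$ such vertices. In units of $a_h/(d+1)$, the number $(\chi,\phi_i)$ is an integer, while $(\theta,\phi_i)$ lies in $[\frac1{2\kappa},\frac12]$. Thus $|(\Delta_hz,\phi_i)|\ge ca_h$. The supports of the $\phi_i$ have bounded overlap, so
\[
 \|\Delta_hz\|^2\ge ca_h^{-1}\sum_i(\Delta_hz,\phi_i)^2\ge c\tau .
\]
Now \eqref{eq_inverse} gives $\|z\|^2\ge ch^4$, and the claim follows from $R_h(\tau)\le j_h(\theta)$.
\end{proof}

Next we compare \eqref{eq_Ph} with \eqref{eq_P}. The following lemma takes the place of an assumption on level sets. It uses that the Hessian of $g^+$ is a finite measure, see \cite{Sav96}.

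\begin{lemma}\label{lem_jensen}
For all $g\in H^2(\Omega)$, we have $\int_\Omega g^+\dx\le\int_\Omega(P_hg)^+\dx+Ch^2\|g\|_{H^2(\Omega)}$.
\end{lemma}
\begin{proof}
By extension and density, it suffices to treat $g\in C_c^\infty(B)$ for a fixed ball $B\supset\bar\Omega$, with the norm of $H^2(B)$ on the right. Let $f(t):=\frac12(t+\sqrt{t^2+\epsilon^2})$, so that $0\le f'\le1$ and $f''\ge0$. From
\[
 \int_Bf''(g)|\nabla g|^2\dx=-\int_Bf'(g)\Delta g\dx
\]
we get $\|D^2(f\circ g)\|_{L^1(B)}\le C\|D^2g\|_{L^1(B)}$, uniformly in $\epsilon$. On each cell $T$ there are affine functions $p_1,p_2$ with
\[
 \|g-p_1\|_{L^1(T)}+\|f\circ g-p_2\|_{L^1(T)}\le\delta_T:=Ch^2\int_T|D^2g|+|D^2(f\circ g)|\dx .
\]
The function $f\circ p_1-p_2$ is convex, and its $L^1(T)$-norm is at most $\delta_T$. Convex functions are bounded in the interior by their $L^1$-norm. By affine invariance, the modulus of this function at the barycenter $x_T$ is thus at most $C\delta_T/|T|$. Hence
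\[
 \int_Tf(g)\dx\le|T|p_2(x_T)+\delta_T\le|T|f(p_1(x_T))+C\delta_T\le\int_Tf(P_hg)\dx+C\delta_T .
\]
We sum over $T$ and let $\epsilon\searrow0$.
\end{proof}

Set $\tau_h:=\tau$ in the cardinality case and $\tau_h:=(\tau-a_h)^+$ otherwise. Then Theorem~\ref{thm_gap} turns every $\theta\in\Theta_h(\tau_h)$ into a control with $\|u\|_0\le\tau$.

\begin{theorem}\label{thm_error}
Let Assumption~\ref{ass} hold. Then
\[
 R_h(\tau_h)\le V(\tau)+Ch^2\|y_d\|^2,\qquad|V_h(\tau)-V(\tau)|\le Ch^2\|y_d\|^2 .
\]
\end{theorem}
\begin{proof}
By homogeneity, we may assume $\|y_d\|=1$. Let $\bar\theta$ solve \eqref{eq_R} for $\tau_h$, with associated $r,q,\tilde q$. Since $(r,y_d)=\|r\|^2+\alpha\int_\Omega\bar\theta q^2\dx$, we have
\[
 R_h(\tau_h)=(r,y_d)-\frac12\|r\|^2-\frac\alpha2\int_\Omega\bar\theta q^2\dx .
\]
On the other hand, every $u\in L^2(\Omega)$ satisfies
\[
 J(u)\ge(r,y_d-Su)-\frac12\|r\|^2+\frac\alpha2\|u\|^2\ge(r,y_d)-\frac12\|r\|^2-\frac\alpha2\int_\Omega|u|_0\,\tilde q^2\dx .
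\]
By sorting the cells, we find $t\in[0,\|\tilde q\|_{L^\infty(\Omega)}^2]$ and $\eta\in\Theta_h(\tau_h)$ such that $\eta=1$ where $P_h(\tilde q^2)>t$ and $\eta=0$ where $P_h(\tilde q^2)<t$. If $\|u\|_0\le\tau$, then Lemma~\ref{lem_jensen} gives
\[
 \int_\Omega|u|_0\,\tilde q^2\dx\le t\tau+\int_\Omega(\tilde q^2-t)^+\dx\le t(\tau-\tau_h)+\int_\Omega\eta\,\tilde q^2\dx+Ch^2 .
\]
Here $t(\tau-\tau_h)\le Ch^2$. Write $q^2-\tilde q^2=(q-\tilde q)^2+2(q-\tilde q)\tilde q$. By Lemma~\ref{lem_identity} and \eqref{eq_vi}, the last integral is at most $\int_\Omega\bar\theta q^2\dx+Ch^2$. This proves the first claim.

Theorem~\ref{thm_gap} now yields $V_h(\tau)\le V(\tau)+Ch^2$. Conversely, a solution $u$ of \eqref{eq_Ph} is feasible for \eqref{eq_P}. It satisfies $\|u\|\le C$ because $J_h(u)\le J_h(0)$. Hence $V(\tau)\le J(u)\le V_h(\tau)+Ch^2$.
\end{proof}

\section{Thresholding and rounding algorithm}\label{sec5}

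We solve \eqref{eq_R} by the conditional gradient method with open-loop step sizes \cite{DH78}, and we round once at the end. Each sub-problem selects the cells on which the adjoint state is largest in modulus. This is the selection rule of the maximum principle.

\begin{algorithm}\label{alg}
Set $\theta_0:=0$.
\begin{enumerate}
\item For $k=0,\dots,\lceil h^{-4}\rceil$, compute $q_{\theta_k}$. By sorting the cells, find a maximizer $\eta_k$ of $\int_\Omega\eta\,q_{\theta_k}^2\dx$ on $\Theta_h(\tau)$ with at most one fractional value. Set
\[
 \theta_{k+1}:=\theta_k+\frac2{k+2}(\eta_k-\theta_k).
\]
\item Let $m$ be the smallest integer with $2^{-m}\le h^4$. Round the values of the last iterate down to $2^{-m}\Z$. In the cardinality case, round suitably many values up instead, so that the integral remains $\tau$. Call the result $\theta$.
\item Compute $\chi$ by Corollary~\ref{cor_mesh} with $b=-q_\theta^2$. Return $u_h:=\chi q_\theta$.
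\end{enumerate}
\end{algorithm}

We say that the data are \emph{rational} if $\alpha$, $\tau$, the vertices of the mesh, and the numbers $(S_h\chi_T,S_h\chi_{T'})$ and $(S_h\chi_T,y_d)$ are given rational numbers. For the Poisson problem, these inner products are obtained in polynomial time from a rational mesh and rational nodal values of $y_d\in W_h$.

\begin{theorem}\label{thm_alg}
Let Assumption~\ref{ass} hold. The output of Algorithm~\ref{alg} satisfies $\|u_h\|_0\le\tau+a_h$ and
\[
 J_h(u_h)\le R_h(\tau)+Ch^4\|y_d\|^2\le V_h(\tau)+Ch^4\|y_d\|^2 .
\]
In the cardinality case, $u_h$ is feasible for \eqref{eq_Ph}, and every global solution $u_h^*$ of \eqref{eq_Ph} satisfies
\[
 \|S_h(u_h-u_h^*)\|\le Ch^2\|y_d\| .
\]
For rational data, the algorithm runs in polynomial time.
\end{theorem}
\begin{proof}
Put $\epsilon_k:=j_h(\theta_k)-R_h(\tau)$ and $t_k:=2/(k+2)$. The left inequality in \eqref{eq_convex} and the choice of $\eta_k$ give $\epsilon_k\le\frac\alpha2\int_\Omega(\eta_k-\theta_k)q_{\theta_k}^2\dx$. The right inequality then yields
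\[
 \epsilon_{k+1}\le(1-t_k)\epsilon_k+C_2t_k^2\|y_d\|^2 .
\]
By induction, $\epsilon_k\le4C_2\|y_d\|^2/(k+2)$ for $k\ge1$. The second step changes the density by at most $h^4$ in each cell. By \eqref{eq_convex}, it increases $j_h$ by at most $Ch^4\|y_d\|^2$. Theorem~\ref{thm_gap} now gives the claims on the cost and on the support.

Let $\bar\theta$ solve \eqref{eq_R}. By \eqref{eq_id} and \eqref{eq_vi}, every feasible $u\in U_h$ satisfies
\[
 \frac12\|S_h(u-\bar\theta q_{\bar\theta})\|^2\le J_h(u)-R_h(\tau).
\]
In the cardinality case, the right-hand side is at most $Ch^4\|y_d\|^2$ for both $u_h$ and $u_h^*$. This proves the estimate of the states.

The number of iterations is polynomial in the number of cells. We have $\theta_k=\frac2{k(k+1)}\sum_{i<k}(i+1)\eta_i$, so the iterates have polynomial length. Each $q_\theta$ is the unique solution of the rational linear system $\alpha q+P_hS_h^*S_h(\theta q)=P_hS_h^*y_d$. The last step takes polynomial time by Theorem~\ref{thm_lyap}.
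\end{proof}

We now relate the output to the maximum principle. Since $S^*$ maps into $L^\infty(\Omega)$, the operator $S$ extends continuously to $L^1(\Omega)$. Let $0<\tau<|\Omega|$. By \cite[Theorem~5.2]{W22}, every local solution $\bar u$ of \eqref{eq_P} then satisfies
\begin{equation}\label{eq_pmp}
 (\bar\phi,\bar u)+\frac\alpha2\|\bar u\|^2\le(\bar\phi,v)+\frac\alpha2\|v\|^2\qquad\text{for all }v\in L^2(\Omega)\text{ with }\|v\|_0\le\tau,
\end{equation}
where $\bar\phi:=S^*(S\bar u-y_d)$.

\begin{corollary}\label{cor_conv}
Let Assumption~\ref{ass} hold with the same $c_S$ on a sequence of meshes with $h\to0$. Let $u_h$ be the output of Algorithm~\ref{alg}, run with $\tau_h$ in place of $\tau$. Then $\|u_h\|_0\le\tau$ and
\[
 J(u_h)\le V(\tau)+Ch^2\|y_d\|^2 .
\]
If $S$ is injective and a feasible control $\bar u$ satisfies \eqref{eq_pmp}, then $\bar u$ is the unique global solution of \eqref{eq_P}, and $u_h\to\bar u$ in $L^2(\Omega)$.
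\end{corollary}
\begin{proof}
Since $\|u_h\|\le C\|y_d\|$, the first claim follows from Theorems~\ref{thm_alg} and~\ref{thm_error}. Condition \eqref{eq_pmp} implies $J(v)-J(\bar u)\ge\frac12\|S(v-\bar u)\|^2$ for all feasible $v$. Hence $\bar u$ is the unique global solution, and $Su_h\to S\bar u$. By injectivity, $u_h\rightharpoonup\bar u$. Finally, $J(u_h)\to J(\bar u)$ gives $\|u_h\|\to\|\bar u\|$.
\end{proof}

\section{Hardness of higher accuracy}\label{sec6}

Theorem~\ref{thm_sharp} concerns one particular relaxation. We now show that, in two dimensions, the exponent four is a barrier for all polynomial-time methods unless $\mathrm P=\mathrm{NP}$. Throughout this section we consider the Poisson problem on $\Omega=(0,1)^2$ with $\alpha=1$. The meshes are uniform square grids, cut along parallel diagonals.

We use two known results. First, it is NP-hard to compute the largest size $\iota(\GG)$ of an independent set in a planar graph $\GG$ of degree at most three \cite{GJ77}. Second, such a graph can be drawn in polynomial time in a square grid of polynomial size, with vertices at grid points and edges along internally disjoint grid paths \cite{TT89,Val81}.

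The passage from independent sets to planar spin systems with a field goes back to Barahona \cite{Bar82}. For spin systems whose couplings are set by positions, see \cite{Pic18}. In our problem, the interaction of two cells is given by the kernel of $S^2$, which is of long range. We therefore represent one spin by a ring of alternating charges.

Identify $\R^2$ with $\mathbb C$, and let $N$ be a large even integer. The \emph{ring} with phase $\beta$ consists of the points $\xi_j=e^{i(\beta+\pi j)/N}$, $0\le j<2N$. For $s\in\{-1,1\}^{2N}$, set
\[
 U_s(x):=-\sum_js_j\log|x-\xi_j| .
\]
We call $s$ \emph{alternating with spin} $\sigma\in\{-1,1\}$ if $s_j=\sigma(-1)^j$. The first lemma shows that the rings prefer to alternate.

\begin{lemma}\label{lem_rigid}
Define $e_\infty(k):=\pi/(2k(k^2-1))$ and $A_N:=8N^2\sum_{j\ge1\text{ odd}}e_\infty(jN)$. There are absolute constants $c,C$ such that the following holds for large $N$.
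\begin{enumerate}
\item If $s$ is alternating, then $\|U_s\|_{L^2(\R^2)}^2=A_N\le C$, and $|U_s(x)|\le C|x|^{-N}$ for $|x|\ge2$.
\item Let $H$ be harmonic in the disk $B_2=\{|x|<2\}$. Then for every $s$,
\[
 \|U_s+H\|_{L^2(B_2)}^2\ge A_N-CN^24^{-N}.
\]
If $s$ is not alternating, then $cN^{-5}$ can be added to the right-hand side.
\end{enumerate}
\end{lemma}
\begin{proof}
By rotation, we may assume $\beta=0$. In polar coordinates,
\[
 U_s=\sum_{k\in\Z}\hat s(k)g_{|k|}(r)e^{ik\vartheta},\qquad\hat s(k):=\sum_js_j\xi_j^{-k},
\]
where $g_0(r)=-(\log r)^+$ and $g_k(r)=\min(r,1/r)^k/(2k)$ for $k\ge1$. The sequence $\hat s$ has period $2N$, and the sum of $|\hat s|^2$ over one period is $4N^2$. For alternating $s$, only odd multiples of $N$ occur. Since $2\pi\int_0^\infty g_k^2\,r\,\mathrm dr=e_\infty(k)$ for $k\ge2$, the first claim follows.

For $k\ge0$, set
\[
 e(k):=2\pi\min_{t\in\R}\int_0^2(g_k(r)-tr^k)^2\,r\,\mathrm dr>0 .
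\]
For $k\ge2$, we have $\int_0^2g_kr^{k+1}\,\mathrm dr\le1/k$, $\int_0^2r^{2k+1}\,\mathrm dr=4^{k+1}/(2k+2)$, and $\int_2^\infty g_k^2\,r\,\mathrm dr\le4^{-k}$. It follows that
\begin{equation}\label{eq_e}
 |e(k)-e_\infty(k)|\le C4^{-k}.
\end{equation}
The $k$-th Fourier mode of $H$ is a multiple of $r^{|k|}$. Grouping the modes modulo $2N$ gives
\[
 \|U_s+H\|_{L^2(B_2)}^2\ge\sum_{t=-N}^{N-1}|\hat s(N+t)|^2E(|t|),\qquad
 E(t):=\sum_{j\ge1\text{ odd}}\big(e(jN-t)+e(jN+t)\big).
\]
By \eqref{eq_e}, we have $4N^2E(0)\ge A_N-CN^24^{-N}$.

We claim that $E(t)\ge E(0)+cN^{-5}$ for $1\le t\le N$. Note that $e_\infty''(k)\ge6\pi k^{-5}$ for real $k>1$. By convexity and \eqref{eq_e}, the terms with $j\ge3$ contribute at least $-C4^{-N}$ to $E(t)-E(0)$. If $t\le N/2$, the term $j=1$ contributes at least $cN^{-5}-C2^{-N}$. If $t>N/2$, then $e(N-t)\ge7e(N)$ for large $N$, because $e>0$ and $k^3e(k)\to\pi/2$. In this case the term $j=1$ contributes at least $5e(N)\ge cN^{-3}$. This proves the claim.

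If $s$ is not alternating, then $\sum_{t\ne0}|\hat s(N+t)|^2=4N^2-(\sum_j(-1)^js_j)^2\ge1$, which finishes the proof.
\end{proof}

The second lemma shows that only nearest neighbors interact noticeably.

\begin{lemma}\label{lem_interaction}
Let $U,U'$ belong to alternating rings with spin $1$ and phases $\beta,\beta'$. Let $z\in\Z^2\setminus\{0\}$. Then
\[
 \int_{\R^2}U(x)U'(x-4z)\dx=
 \begin{cases}\gamma_N\cos(\beta+\beta')+O(8^{-N})&\text{if }|z|=1,\\ O(8^{-N})&\text{otherwise,}\end{cases}
\]
with absolute implied constants, where
\[
 \gamma_N:=\pi N\,16^{-N}\binom{2N}N\Big(\frac{16}{2N-1}-\frac2{N+1}\Big)\in\big[cN^{-1}4^{-N},\,C4^{-N}\big].
\]
\end{lemma}
\begin{proof}
We have $U=-\Delta\big(\frac14\sum_j(-1)^j|x-\xi_j|^2\log|x-\xi_j|\big)$ and $-\Delta U'=2\pi\sum_l(-1)^l\delta_{\xi'_l}$. Put $w:=4z$. Due to the decay of $U'$, Green's formula shows that the integral equals
\[
 \frac\pi2\sum_{j,l}(-1)^{j+l}\operatorname{Re}\big[\bar\zeta_{jl}\,f(\zeta_{jl})\big],\qquad
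 \zeta_{jl}:=w+\xi'_l-\xi_j,\quad f(\zeta):=\zeta\log\zeta .
\]
Here any branch of the logarithm near $w$ can be used. For $n\ge2$, the $n$-th Taylor coefficient of $f$ at $w$ is $f_n=(-1)^nw^{1-n}/(n(n-1))$. For $|\xi|=|\xi'|=1$, we expand
\[
 \bar\zeta f(\zeta)=\big(\bar w+1/\xi'-1/\xi\big)\sum_{n\ge0}f_n(\xi'-\xi)^n
\]
into monomials in $\xi$ and $\xi'$. A monomial survives the alternating summation only if both exponents are odd multiples of $N$.

The monomial $(\xi\xi')^N$ sums to $4N^2e^{i(\beta+\beta')}$. Since $N$ is even, its coefficient is
\[
 \bar wf_{2N}\binom{2N}N+2f_{2N+1}\binom{2N+1}N=\frac{w^{-2N}}{2N}\binom{2N}N\Big(\frac{|w|^2}{2N-1}-\frac2{N+1}\Big).
\]
If $|z|=1$, then $w^{-2N}=16^{-N}$, and we obtain the main term. All other surviving monomials come from $n\ge4N$.

For $n_0\ge2N$, the terms with $n\ge n_0$ contribute at most $C|w|^2(2/|w|)^{n_0}$. We use this with $n_0=4N$ if $|w|=4$, and with $n_0=2N$ if $|w|\ge4\sqrt2$. The bounds on $\gamma_N$ follow from $4^N/(2N+1)\le\binom{2N}N\le4^N$.
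\end{proof}

Let $G_x\in L^2(\Omega)$ be the Green's function with pole $x$. As $(G_x,y)=(Sy)(x)$ and $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$, we have
\begin{equation}\label{eq_green}
 \|G_x\|\le C,\qquad\|G_x-G_{x'}\|\le C|x-x'|^{1/2}.
\end{equation}

\begin{lemma}\label{lem_spin}
Let $\GG$ be a planar graph of degree at most three. There are an integer $\Lambda$, polynomially bounded in the size of $\GG$, and the following data:
\begin{itemize}
\item points $x_1,\dots,x_{2n}\in[\frac14,\frac34]^2$ with $n\le\Lambda^3$ and mutual distances at least $\Lambda^{-2}$,
\item numbers $b_i\in[-1,1]$, $\lambda_0\in\R$, and $\lambda_1\ge\Lambda^{-15}$,
\end{itemize}
such that the function
\[
 \EE(s):=\Big\|\sum_is_iG_{x_i}\Big\|^2+\sum_ib_is_i,\qquad s\in\{-1,1\}^{2n},
\]
satisfies
\begin{equation}\label{eq_spin}
 |\min\EE-\lambda_0+\lambda_1\iota(\GG)|\le\lambda_1/8 .
\end{equation}
Every minimizer has $\sum_is_i=0$. All data can be computed to accuracy $\epsilon$ in time polynomial in the size of $\GG$ and $1/\epsilon$.
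\end{lemma}
\begin{proof}
Draw $\GG$ in the grid and enlarge the drawing by the factor four. Let $Z\subset\Z^2$ be the set of lattice points on the drawing. Each edge of $\GG$ is now a lattice path $z_0,\dots,z_L$ of even length $L\ge4$. Two points of $Z$ have distance one only if they are consecutive on such a path.

After a translation, the disks of radius two around the points $4z$, $z\in Z$, lie in $[\Lambda/4,3\Lambda/4]^2$. Here $\Lambda$ is a polynomially bounded power of two, which we take larger than a suitable absolute constant. Set $N:=6\log_2\Lambda$, so that $2^N=\Lambda^6$. Note that $\#Z\le\Lambda^2$.

We center a ring at each point $4z$. Its phase $\beta_z$ is $\pi/3$ if $z$ is the point $z_1$ or $z_2$ of a path, and zero otherwise. The $x_i$ are the points of all rings, divided by $\Lambda$. At the point with index $j=0$ of the ring of a vertex $v$ of $\GG$, we put $b_i:=(2\pi\Lambda)^{-2}\gamma_N(\deg v-1)$. All other $b_i$ are zero.

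Given $s$, let $U_z$ be the potential of the ring at $4z$. Let $H$ be the harmonic function in $\Lambda\Omega$ for which $\Psi:=\sum_zU_z+H$ vanishes on the boundary. By scaling,
\[
 \Big\|\sum_is_iG_{x_i}\Big\|^2=(2\pi\Lambda)^{-2}\|\Psi\|_{L^2(\Lambda\Omega)}^2 .
\]
If some ring is not alternating, we apply Lemma~\ref{lem_rigid} on the disjoint disks of radius two. This gives
\begin{equation}\label{eq_broken}
 (2\pi\Lambda)^2\EE(s)\ge\#Z\,A_N+cN^{-5}-CN^2\Lambda^{-10}.
\end{equation}

Suppose that all rings are alternating, with spins $\sigma_z$. Their centers have distance at least eight from the boundary. By Lemma~\ref{lem_rigid} and the maximum principle for harmonic functions, the zero extension of $\Psi$ differs from $\sum_zU_z$ by at most $C\Lambda^38^{-N}$ in $L^2(\R^2)$. Also, $\|\sum_zU_z\|_{L^2(\R^2)}\le C\Lambda^2$. Thus Lemma~\ref{lem_interaction} yields
\begin{equation}\label{eq_alt}
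 (2\pi\Lambda)^2\EE(s)=\#Z\,A_N+2\gamma_N\mathcal I(\sigma)+O(\Lambda^{-13}),
\end{equation}
where
\[
 \mathcal I(\sigma):=\sum_{\{z,z'\}\subset Z,\ |z-z'|=1}\cos(\beta_z+\beta_{z'})\sigma_z\sigma_{z'}+\frac12\sum_v(\deg v-1)\sigma_v .
\]
We have $\gamma_N|\mathcal I|\le C\Lambda^{-10}$. Comparing \eqref{eq_broken} and \eqref{eq_alt}, we see that all rings of a minimizer alternate. In particular, its signs add up to zero.

It remains to minimize $\mathcal I$. Along a path, the coefficients are $\frac12,-\frac12,\frac12,1,\dots,1$. Since $L$ is even, all terms of the path can be made negative if and only if $\sigma_{z_0}\sigma_{z_L}=-1$. Otherwise the best choice has exactly one positive term, of size $\frac12$. So the minimum over the interior spins is $2-L+\frac12\sigma_{z_0}\sigma_{z_L}$. After this partial minimization, $\mathcal I$ equals an explicit constant $c_\GG$ plus
\[
 \frac12\sum_{\text{edges }vv'}(1+\sigma_v)(1+\sigma_{v'})-\frac12\sum_v(1+\sigma_v).
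\]
This is twice the number of edges within $A:=\{v:\sigma_v=1\}$, minus $\#A$. Removing an endpoint of such an edge from $A$ lowers this number, so its minimum is $-\iota(\GG)$.

Since $\gamma_N\ge c\Lambda^{-12}/N$, the error in \eqref{eq_alt} is at most $\gamma_N/4$ for large $\Lambda$. Hence \eqref{eq_spin} holds with
\[
 \lambda_1:=2\gamma_N(2\pi\Lambda)^{-2},\qquad\lambda_0:=(2\pi\Lambda)^{-2}\#Z\,A_N+\lambda_1c_\GG .
\]
The stated bounds and the computability of the data follow from their explicit formulas.
\end{proof}

Finally, we embed this spin problem into the control problem.

\begin{theorem}\label{thm_hard}
Let $\delta>0$. Consider the Poisson problem on the unit square with $\alpha=1$. The input consists of a uniform mesh as above, a bound $\tau\in a_h\Z$, and the rational nodal values of $y_d\in W_h$ with $\|y_d\|\le1$. It is NP-hard to compute $V_h(\tau)$ up to the error $h^{4+\delta}$. Consequently, it is NP-hard to compute a feasible control $u$ with $J_h(u)\le V_h(\tau)+h^{4+\delta}$.
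\end{theorem}
\begin{proof}
Take the data of Lemma~\ref{lem_spin}. Choose a mesh with $h$ of order $\Lambda^{-m}$, where $m$ is a large constant depending only on $\delta$. Write $a:=a_h=h^2/4$. Replace the $b_i$ by rational numbers in $[-1,1]$ within distance $h$. This changes $\EE$ by at most $2nh$. For each $i$, choose a cell $T_i$ within distance $h$ of $x_i$. No cell touches two of the $T_i$. Set
\[
 \theta:=\frac12\sum_{i=1}^{2n}\chi_{T_i},\qquad\tau:=na .
\]

Fix $\varrho\in H^2(\Omega)\cap H_0^1(\Omega)$, piecewise polynomial with rational coefficients, such that $0\le\varrho\le1$ and $\varrho=1$ on $[\frac18,\frac78]^2$. Let $g\in[h^{3/2},2h^{3/2}]$ be a power of two. Let $p\in W_h$ have the value $1-ab_i/4$ at the vertices of $T_i$, and the value of $(1-g)\varrho$ at all other nodes. Define $y_d$ by \eqref{eq_yd}. By \eqref{eq_inverse},
\[
 \|y_d\|\le C+Ch^{-2}\cdot gh\sqrt n\le C .
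\]
Division of $y_d$ by a fixed integer changes $V_h(\tau)$ by a fixed factor, so we may ignore the normalization of $y_d$. Both $y_d$ and $j_h(\theta)$ are rational and computable in polynomial time.

The function $q:=q_\theta=P_hp$ equals $1-ab_i/4$ on $T_i$. Every other cell has a vertex that belongs to no $T_i$, so $0\le q\le1-g/4$ there.

Let $\chi$ be the characteristic function of at most $n$ cells. Set
\[
 y_\chi:=S_h((\chi-\theta)q),\qquad\Phi(\chi):=\frac12\|y_\chi\|^2-\frac12\int_\Omega(\chi-\theta)q^2\dx .
\]
By \eqref{eq_green}, every $v\in L^2(\Omega)$ with $\|v\|_0\le3\tau$ satisfies
\[
 \|S_hv\|\le C\|v\|_{L^1(\Omega)}+Ch^2\|v\|\le C\sqrt\tau\,\|v\| .
\]
In particular, $\|y_\chi\|\le C\tau$. For $v=\chi v$, Young's inequality gives
\[
 \frac12\|y_\chi+S_hv\|^2+\frac12\|v\|^2\ge\frac12\|y_\chi\|^2-C\tau^3 ,
\]
and for $v=0$ the left-hand side equals $\frac12\|y_\chi\|^2$. Therefore \eqref{eq_id} implies
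\begin{equation}\label{eq_reduce}
 V_h(\tau)-j_h(\theta)=\min_\chi\Phi(\chi)+O(n^3a^3).
\end{equation}

Suppose that $\chi$ selects exactly $n$ of the cells $T_i$. Then $\chi-\theta=\frac12\sum_is_i\chi_{T_i}$ with signs satisfying $\sum_is_i=0$, and all such signs occur. We get
\[
 -\frac12\int_\Omega(\chi-\theta)q^2\dx=-\frac a4\sum_is_i\Big(1-\frac{ab_i}4\Big)^2=\frac{a^2}8\sum_ib_is_i+O(na^3).
\]
Moreover, $\|S_h\chi_{T_i}-aG_{x_i}\|\le Cah^{1/2}$ by \eqref{eq_green} and Assumption~\ref{ass}. Hence
\[
 \Phi(\chi)=\frac{a^2}8\big(\EE(s)+O(n^2h^{1/2})\big)\le Cn^2a^2 .
\]

Suppose that $\chi$ selects fewer than $n$ of the cells $T_i$. Then
\[
 \int_\Omega\chi q^2\dx\le(n-1)a(1+a)+a(1-g/4),\qquad\int_\Omega\theta q^2\dx\ge na(1-a).
\]
So $\Phi(\chi)\ge ag/8-na^2$. For large $m$ this exceeds $Cn^2a^2$, and such $\chi$ is not optimal in \eqref{eq_reduce}.

We conclude that
\[
 \min\EE=8a^{-2}\big(V_h(\tau)-j_h(\theta)\big)+O(n^3h^{1/2}).
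\]
Thus an approximation of $V_h(\tau)$ up to $h^{4+\delta}$ determines $\min\EE$ up to $C(h^\delta+n^3h^{1/2})$. For large $m$, this is less than $\Lambda^{-15}/8\le\lambda_1/8$. By \eqref{eq_spin}, it determines the integer $\iota(\GG)$. The instance has polynomial size, which proves the first claim. The second follows since $J_h$ can be evaluated in polynomial time.
\end{proof}

\begin{remark}
In Theorem~\ref{thm_hard}, the bound $\tau$ is part of the input, and it is small in the instances constructed above. This matches Theorem~\ref{thm_alg}, whose constant does not depend on $\tau$. For $d=3$, we have shown that the relaxation gap has the exact order $h^4$, but we have not proven a hardness result. No attempt was made to optimize the constants or the number of iterations in Algorithm~\ref{alg}.
\end{remark}

\end{document}
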